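# Short Proofs of the Error Bound and Optimality Conditions for Nonconvex Recovery of Sparse Signals on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Womersley studied the recovery of sparse signals on $\mathbb S^2$ from noisy Fourier coefficients of degree at most $L$. They used $\ell_q$ minimization, $0<q<1$, on the nodes of a positive weight cubature rule exact to degree $2L$. Their main theorem bounds the distance between a local minimizer and a feasible signal of no smaller quasi-norm, under a condition on the null space component of their difference. We prove this bound, with the same constant, by adding up one scalar inequality per node. The theorem also contains a near-optimality inequality, printed for local minimizers. We show that it is false in that generality and prove it for global minimizers, the case covered by the original argument. Finally, we give short proofs of the three parts of their second theorem: a smoothing estimate, a first order condition, and exact penalization under a Slater condition on the support.

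**Key words.** sparse recovery, spherical design, quasi-norm, null space property, exact penalty

**AMS subject classifications.** 90C26, 65D32

## 1. Introduction.

A signal on the unit sphere $\mathbb S^2\subset\mathbb R^3$ is often known only through noisy Fourier coefficients of low degree. A cubature rule turns these data into a linear system, of which one seeks a sparse approximate solution.

Throughout, $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb S^2$ and $w_1,\dots,w_n>0$ are the nodes and weights of a rule that is exact for spherical polynomials of degree at most $2L$. Let $m=(L+1)^2$, and let the rows of $Y\in\mathbb R^{m\times n}$ hold the values at the nodes of the real orthonormal spherical harmonics of degree at most $L$. Put

$$W=\operatorname{diag}(w),\qquad A=YW^{1/2},\qquad Q=A^TA,\qquad \kappa=\frac{n\,w_{\max}}{4\pi},\qquad \nu=\frac{w_{\max}}{w_{\min}}.$$

Given data $c\in\mathbb R^m$, a noise level $\sigma\ge0$ and $0<q<1$, Chen and Womersley [3] consider

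$$\min\ \|v\|_q^q:=\sum_{i=1}^n|v_i|^q\quad\text{s.t.}\quad v\in\Omega:=\{v:\|Av-c\|_2\le\sigma\}.\tag{1}$$

They measure the outcome in the variable $u=W^{1/2}v$, whose feasible set is $U:=\{u:\|Yu-c\|_2\le\sigma\}$.

For $J\subset\{1,\dots,n\}$, write $v_J$ for $v$ with its entries outside $J$ set to zero. The main theorem [3, Theorem 3.2] concerns a local minimizer $\hat v$ of (1) and a vector $v^*\in\Omega$ such that, for some $\gamma\in[0,1)$,

$$v^*_{J^c}=0,\qquad \|\hat v\|_q\le\|v^*\|_q,\qquad \|r_J\|_q\le\gamma\|r_{J^c}\|_q,\quad\text{where } r=(I-Q)(\hat v-v^*).\tag{2}$$

It asserts that $\hat u=W^{1/2}\hat v$ and $u^*=W^{1/2}v^*$ lie in $U$, that

$$\|\hat u-u^*\|_q^q\le\frac{2(4\beta_1\sqrt{\kappa\pi}\,\sigma)^q}{1-\gamma^q},\qquad\beta_1=n^{\frac{1-q}{q}},\tag{3}$$

and that

$$\|\hat u\|_q\le\sqrt\nu\,\min_{u\in U}\|u\|_q.\tag{4}$$

We prove feasibility and (3) at full strength. Inequality (4) needs a correction. Its proof in [3] compares $\hat v$ with every feasible point, and so uses global minimality. For local minimizers it fails, and no larger constant repairs it.

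*Example 1.1.* Take $L=1$ and the four vertices of a regular tetrahedron, with $W=\pi I$. Then $\nu=1$ and $A$ is an orthogonal $4\times4$ matrix (see section 2). For $a>2$, let

$$z=(a,2,0,0)^T,\qquad c=Az,\qquad\sigma^2=a^2+1.$$

Then $\Omega$ is the ball with center $z$ and radius $\sigma$. It contains

$$\hat v=(0,1,0,0)^T,\qquad v^*=(0,2,0,0)^T,\qquad\tilde v=(2/a,0,0,0)^T.$$

The point $\hat v$ is on the boundary, and the tangent plane there shows that $av_1+v_2\ge1$ on $\Omega$. Hence every $v\in\Omega$ with $|v_1|^{1-q}\le1/a$ satisfies

$$\|v\|_q^q\ge a|v_1|+\min\{|v_2|,1\}\ge1=\|\hat v\|_q^q.$$

So $\hat v$ is a local minimizer. Since $Q=I$, we have $r=0$, and (2) holds with $J=\{2\}$. Yet $W^{1/2}\tilde v\in U$ and $\|\hat u\|_q=\frac a2\|W^{1/2}\tilde v\|_q$, contrary to (4).

The earlier arguments for bounds such as (3) estimate the error $h=\hat v-v^*$ in pieces. The proof in [3, Lemma 3.1] bounds $r_{J^c}$, then $r$, and then $h$. The closest other argument we know is that of Sun [8, Theorems 1.1 and 2.1(ii)], which assumes a uniform null space property but adapts to (2). It derives a cone inequality and a robust null space inequality for $h$, substitutes one into the other to bound $h_J$, and substitutes back to bound $h_{J^c}$. The textbook treatment for $q=1$ in [5, Theorem 4.20] is similar.

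Our proof uses the same elementary tools, subadditivity of $|t|^q$ and Hölder's inequality, but needs none of these intermediate estimates. We bound each $|h_i|^q$ so that, on summing over $i$, every unwanted term is removed directly by (2). The two multipliers that achieve this correspond to the constants in [5, Theorem 4.20]. The simplification is to apply them coordinate by coordinate.

Section 2 collects the facts needed about cubature rules. Section 3 proves the recovery theorem. Section 4 treats the other theorem of that paper, [3, Theorem 4.3]. No result of the cited papers is used in our proofs.

## 2. Cubature rules with positive weights.

The rule integrates the product of any two harmonics of degree at most $L$ exactly, so $AA^T=YWY^T=I$. Thus $A^T$ is an isometry, and

$$QA^T=A^T,\qquad\|Qh\|_2=\|Ah\|_2\le\|h\|_2\quad\text{for all }h\in\mathbb R^n.\tag{5}$$

Since $Av=YW^{1/2}v$ and $W$ is positive and diagonal,

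$$U=W^{1/2}\Omega,\qquad\sqrt{w_{\min}}\,\|v\|_q\le\|W^{1/2}v\|_q\le\sqrt{w_{\max}}\,\|v\|_q.\tag{6}$$

The weights sum to $4\pi$. Hence $\kappa\ge1$ and $\nu\ge1$, with equality exactly when the weights are equal. In that case the nodes form a *spherical $2L$-design* [4]; see [1] for a recent survey.

For example, the four points $(\pm1,\pm1,\pm1)^T/\sqrt3$ with an even number of minus signs satisfy $\sum_j\boldsymbol x_j=0$ and $\frac14\sum_j\boldsymbol x_j\boldsymbol x_j^T=\frac13I$. They therefore form a $2$-design. With $L=1$ we have $m=n=4$, so $A$ is orthogonal, as used in Example 1.1.

## 3. Error bound for recovery.

We use the inequality

$$\big||x|^q-|y|^q\big|\le|x-y|^q,\qquad x,y\in\mathbb R,\tag{7}$$

which holds because $t^q$ is increasing and subadditive on $[0,\infty)$.

**Theorem 3.1.** *Let $\hat v,v^*\in\Omega$. Then $\hat u=W^{1/2}\hat v$ and $u^*=W^{1/2}v^*$ belong to $U$.*

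(i) *If (2) holds for some $J$ and $\gamma\in[0,1)$, then the error bound (3) holds.*

(ii) *If $\|\hat v\|_q\le\rho\min_{v\in\Omega}\|v\|_q$ for some $\rho\ge1$, then $\|\hat u\|_q\le\rho\sqrt\nu\,\min_{u\in U}\|u\|_q$. In particular, (4) holds when $\hat v$ is a global minimizer of (1).*

*Proof.* Feasibility is the first part of (6).

(i) Put $\theta=\gamma^q$, $h=\hat v-v^*$, $s=Qh=h-r$ and $d_i=|\hat v_i|^q-|v_i^*|^q$. We have $d_i\ge-|h_i|^q$ by (7), and $d_i=|h_i|^q$ for $i\notin J$. Applying (7) to $h_i$ and $r_i$ gives

$$
\begin{aligned}
(1-\theta)|h_i|^q&=2|h_i|^q-(1+\theta)|h_i|^q&&\le2\big(|s_i|^q+|r_i|^q\big)+(1+\theta)d_i,&& i\in J,\\
(1-\theta)|h_i|^q&=-2\theta|h_i|^q+(1+\theta)|h_i|^q&&\le2\theta\big(|s_i|^q-|r_i|^q\big)+(1+\theta)d_i,&& i\notin J.
\end{aligned}\tag{8}
$$

Sum over $i$. By (2), the terms in $r_i$ have a nonpositive sum, and so do the terms in $d_i$. Hence

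$$(1-\theta)\|h\|_q^q\le2\|s_J\|_q^q+2\theta\|s_{J^c}\|_q^q\le2\|s\|_q^q.\tag{9}$$

By Hölder's inequality, (5), and feasibility of $\hat v$ and $v^*$,

$$\|s\|_q\le n^{\frac1q-\frac12}\|s\|_2=\beta_1\sqrt n\,\|Ah\|_2\le2\beta_1\sqrt n\,\sigma.$$

Since $\|\hat u-u^*\|_q\le\sqrt{4\pi\kappa/n}\,\|h\|_q$ by (6), this proves (3).

(ii) Any $u\in U$ equals $W^{1/2}v$ for some $v\in\Omega$, and (6) gives

$$\|\hat u\|_q\le\sqrt{w_{\max}}\,\|\hat v\|_q\le\rho\sqrt{w_{\max}}\,\|v\|_q\le\rho\sqrt\nu\,\|u\|_q.\qquad∎$$

*Remark 3.1.* Part (i) needs neither local minimality nor an interior point of $\Omega$. Inequality (9), with the bound on $\|s\|_q$, also gives [3, Lemma 3.1]. For a spherical $2L$-design we have $\kappa=\nu=1$, the smallest possible values. In that case $W$ is a multiple of $I$, so the conclusion of (ii) is equivalent to its hypothesis. Thus, for designs, (4) holds for global minimizers and for no other feasible points.

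*Remark 3.2.* The same proof gives a smaller constant. Hölder's inequality applied to the middle term of (9) yields

$$\|s_J\|_q^q+\theta\|s_{J^c}\|_q^q\le\Big(|J|+\theta^{\frac2{2-q}}(n-|J|)\Big)^{1-\frac q2}\|s\|_2^q.$$

Under the hypotheses of (i), the right side of (3) may therefore be multiplied by

$$\left(\frac{|J|}{n}+\gamma^{\frac{2q}{2-q}}\Big(1-\frac{|J|}n\Big)\right)^{1-\frac q2},$$

which is less than $1$ whenever $|J|<n$.

## 4. Optimality conditions and exact penalization.

For $\mu,\lambda>0$, define

$$\varphi(v)=\|v\|_q^q,\qquad\varphi_\mu(v)=\sum_{i=1}^n(|v_i|+\mu)^q,$$

$$g(v)=\|Av-c\|_2^2-\sigma^2,\qquad p(v)=\max\{g(v),0\},\qquad F_\lambda=\varphi+\lambda p.$$

Let $\mathcal W(v,\mu)$ be the subdifferential of $\varphi_\mu$ at $v$, that is, the set of $\omega\in\mathbb R^n$ with

$$\omega_i=q(|v_i|+\mu)^{q-1}\operatorname{sign}(v_i)\ \text{ if }v_i\ne0,\qquad|\omega_i|\le q\mu^{q-1}\ \text{ if }v_i=0.$$

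The next result is [3, Theorem 4.3], with a slightly stronger lower bound in (iii).

In [3], part (ii) rests on a descent lemma and an argument by contradiction. We write down the required subgradient instead. This uses the known linear independence of the columns on the support of a minimizer (see [6] and [9, Theorem 2.1]), whose short proof we include.

Part (iii) is quoted in [3] from Chen, Lu, and Pong [2]. We keep their reduction to the support, but replace the general error bounds they invoke by a convex combination with a Slater point, a device found in Robinson [7].

**Theorem 4.1.** (i) *Let $v^*$ and $v_\mu$ be global minimizers over $\Omega$ of $\varphi$ and $\varphi_\mu$, respectively. Then*

$$\varphi_\mu(v^*)\le\varphi_\mu(v_\mu)+n\mu^q,\qquad\varphi(v_\mu)\le\varphi(v^*)+n\mu^q.$$

(ii) *If $\hat v$ is a local minimizer of (1), then $0\in(I-Q)\mathcal W(\hat v,\mu)$ for all sufficiently small $\mu>0$.*

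(iii) *Let $\hat v$ be a local minimizer of (1) with support $S$, and suppose that $\|Av^0-c\|_2<\sigma$ for some $v^0$ supported in $S$. Then there is $\lambda^*>0$ such that, for every $\lambda\ge\lambda^*$, the vector $\hat v$ is a local minimizer of $F_\lambda$ on $\mathbb R^n$. For such $\lambda$, every $i\in S$ and every $v^\diamond\in\mathbb R^n$,*

$$|\hat v_i|^{1-q}\ge\frac q{2\lambda\sigma}\ge\frac q{2\sqrt\lambda\sqrt{F_\lambda(v^\diamond)+\lambda\sigma^2}}.\tag{10}$$

*Proof.* (i) By (7), $\varphi\le\varphi_\mu\le\varphi+n\mu^q$. Both claims follow from

$$\varphi(v^*)\le\varphi(v_\mu)\le\varphi_\mu(v_\mu)\le\varphi_\mu(v^*)\le\varphi(v^*)+n\mu^q.$$

(ii) If $\hat v=0$, then $0\in\mathcal W(\hat v,\mu)$. Otherwise let $S$ be the support of $\hat v$, and let $A_S$ consist of the corresponding columns of $A$. These columns are linearly independent. Indeed, suppose that $Ad=0$ for some $d\ne0$ supported in $S$. Then $\hat v+td\in\Omega$ for all $t$, and $t\mapsto\varphi(\hat v+td)$ is strictly concave near $0$, contradicting local minimality.

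Let $b(\mu)\in\mathbb R^S$ have entries $q(|\hat v_i|+\mu)^{q-1}\operatorname{sign}(\hat v_i)$, and put

$$\omega(\mu)=A^TA_S(A_S^TA_S)^{-1}b(\mu).$$

Then $(I-Q)\omega(\mu)=0$ by (5), and $\omega(\mu)$ agrees with $b(\mu)$ on $S$. As $\mu\downarrow0$, the vector $\omega(\mu)$ stays bounded while $q\mu^{q-1}\to\infty$. Hence $\omega(\mu)\in\mathcal W(\hat v,\mu)$ for all small $\mu$.

(iii) Let $\delta=-g(v^0)>0$. For $x$ supported in $S$, put $t=p(x)/\delta$ and $y=x+t(v^0-x)$. As $x\to\hat v$, we have $t\to0$ and $y\to\hat v$. For $x$ near $\hat v$, convexity gives

$$g(y)\le(1-t)p(x)-t\delta=-t\,p(x)\le0,$$

so $y\in\Omega$. On the vectors supported in $S$, the function $\varphi$ is smooth near $\hat v$ and has a local Lipschitz constant $K>0$. For such $x$ near $\hat v$, local minimality therefore gives

$$\varphi(\hat v)\le\varphi(y)\le\varphi(x)+\lambda^*p(x),\qquad\lambda^*:=K\big(\|v^0-\hat v\|_2+1\big)/\delta.$$

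Fix $\lambda\ge\lambda^*$, and let $K'$ be a Lipschitz constant of $p$ near $\hat v$ in the $\ell_1$-norm. If $v\in\mathbb R^n$ is close enough to $\hat v$, then $|v_i|^q\ge\lambda K'|v_i|$ for all $i\notin S$. Taking $x=v_S$ above, we obtain

$$F_\lambda(v)\ge F_\lambda(v_S)+\varphi(v_{S^c})-\lambda K'\|v_{S^c}\|_1\ge F_\lambda(v_S)\ge\varphi(\hat v)=F_\lambda(\hat v).$$

For (10), move the entry $\hat v_i$ a small distance $\tau>0$ toward zero. By concavity, $\varphi$ falls by at least $q|\hat v_i|^{q-1}\tau$. By (5), $p$ rises by at most $(\sigma+\tau)^2-\sigma^2$. Since $\hat v$ is a local minimizer of $F_\lambda$, dividing by $\tau$ and letting $\tau\downarrow0$ gives $q|\hat v_i|^{q-1}\le2\lambda\sigma$. The second inequality in (10) holds because $F_\lambda\ge0$. ∎

## 5. Concluding remarks.

For feasible vectors satisfying (2), the recovery bound of [3] follows by summing the scalar inequalities (8) and applying Hölder's inequality once. The cubature rule enters only through $AA^T=I$ and the largest weight, which is why spherical designs give the smallest constant in (3) for fixed $n$, $q$ and $\gamma$. The only assertion in the two theorems of [3] that we have not proved as printed is (4) for local minimizers. Example 1.1 refutes it, and Theorem 3.1(ii) replaces it.
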